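# Variance Reduction without Independent Sampling: The Complexity of Finite Sums along a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear convergence theorem for stochastic variance reduced gradient (SVRG) assumes independently drawn examples and a full pass over the data on demand. We remove both assumptions and let an arbitrary irreducible symmetric Markov chain supply the examples. For smooth convex losses with a strongly convex average and condition number $\kappa$, we prove that $\tilde\Theta((H+\nu\sqrt\kappa)\ln(1/\epsilon))$ steps are necessary and sufficient, where only powers of $\ln n$ are hidden. Here $H$ is the hitting time of the chain, and $\nu$ is a norm of its Green function which, for transitive chains, measures how long two independent paths take to intersect. Both bounds hold for each individual chain, and the lower bound covers all randomized algorithms. In the original setting of SVRG, the method attains the accelerated rate $O((n+\sqrt{n\kappa})\ln(1/\epsilon))$. Up to logarithms, it keeps this rate on some chains with relaxation time as large as $\sqrt n$.

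## 1 Introduction

Consider the problem

$$\min_{w\in\mathbb R^d}P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\psi_i(w),\tag{1}$$

where $n\ge2$, each $\psi_i$ is convex and $L$-smooth, and $P$ is $\gamma$-strongly convex. Let $w_*$ be the minimizer and $\kappa=L/\gamma$. Given a starting point $\tilde w_0$, call $w$ *$\epsilon$-accurate* if $P(w)-P(w_*)\le\epsilon[P(\tilde w_0)-P(w_*)]$.

Johnson and Zhang [2013] proved that SVRG reaches this accuracy in expectation with $O((n+\kappa)\ln(1/\epsilon))$ gradients. Katyusha [Allen-Zhu, 2017] lowered the count to $O((n+\sqrt{n\kappa})\ln(1/\epsilon))$, which is essentially optimal [Woodworth and Srebro, 2016]. Later refinements concern logarithmic factors [Hannah et al., 2018, Song et al., 2020] and unequal smoothness constants [Jin et al., 2022].

These methods all need random access to the data. That is unavailable when a model travels through a network whose nodes hold the examples, or when data are read from one shard for a long time before switching to another. A standard model for such situations lets the indices $i_1,i_2,\ldots$ form a Markov chain, with only $\psi_{i_t}$ accessible at step $t$. We assume that the transition matrix $K$ is irreducible and symmetric. This includes independent uniform sampling and the Metropolis walk on any connected graph.

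Let $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n\le2$ be the eigenvalues of $I-K$. Choose eigenvectors $\phi_k$ that are orthonormal under the uniform distribution. The Green function is $G(i,i')=\sum_{k\ge2}\phi_k(i)\phi_k(i')/\lambda_k$, and we define

$$\tau=\frac1{\lambda_2},\qquad H=\max_iG(i,i),\qquad \nu^2=\max_i\frac1n\sum_{i'}G(i,i')^2=\max_i\sum_{k\ge2}\frac{\phi_k(i)^2}{\lambda_k^2}.\tag{2}$$

Thus $\tau$ is the relaxation time, and $H$ is the largest expected time to hit an index from a uniform start. For lazy transitive chains, $\nu$ has the order of the intersection time of two independent paths [Peres et al., 2017]. The definitions give

$$\max\{\tau,\;H/\sqrt n\}\le\nu\le\sqrt{H\tau}.\tag{3}$$

Independent sampling has $\tau=1$ and $H=\nu^2=n-1$.

Stochastic gradient methods for Markov data converge sublinearly when the noise at the optimum is nonzero [Duchi et al., 2012, Sun et al., 2018, Beznosikov et al., 2023]. Even [2023] analyzes a variance reduced method whose stationarity guarantee scales with the hitting time. He also proves a lower bound of order $H\sqrt\kappa$ when only the average $P$ is required to be $L$-smooth. Hendrikx [2023] obtains linear and accelerated rates for token methods, treating general graphs by walking several steps between updates.

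The strongest guarantee we know how to assemble from earlier work keeps one index per mixing time, computes full gradients by visiting every index, and runs Katyusha with a balanced epoch length. It costs $\tilde O(H+\sqrt{H\tau\kappa})$ steps per halving of the error. This paper makes three contributions.

- We give a method that costs $\tilde O(H+\nu\sqrt\kappa)$ steps per halving. Up to logarithms, this is never worse than the preceding bound, and it can be smaller by a factor $n^{1/4}$. Like SVRG, the method keeps no table of gradients.
- We prove a lower bound that matches up to powers of $\ln n$, for every symmetric irreducible chain and all randomized algorithms.
- We deduce that strong dependence can be almost free. For example, a random walk on a four-dimensional torus gives the same complexity as independent sampling, up to logarithms.

## 2 Nested Variance Reduction along a Markov Chain

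Write $D(x,x')=P(x)-P(x')-\nabla P(x')^\top(x-x')$ and $\delta_i=\nabla\psi_i(x')-\nabla\psi_i(x)$. The analysis of SVRG rests on the inequality

$$\frac1n\sum_i\|\delta_i\|^2\le2L\,D(x,x'),\tag{4}$$

which follows by averaging Theorem 2.1.5 of Nesterov [2004] over $i$. We need to estimate the mean of the $\delta_i$ from a path of the chain.

We attach independent unit-mean exponential holding times to the steps. This gives a continuous-time chain with kernel $p_t$, where

$$np_t(i,i')-1=\sum_{k\ge2}e^{-\lambda_kt}\phi_k(i)\phi_k(i').$$

Running it for time $t$ takes $t$ steps in expectation. Since $e^{-u}\le u^{-2}$ for $u>0$, Cauchy–Schwarz gives $|np_{2\nu}(i,i')-1|\le1/4$.

A *refresh* advances the chain by one step and then repeats the following trial. Run for time $2\nu$, say from $i$ to $i'$, and stop with probability $3/(4np_{2\nu}(i,i'))$. Each trial stops at any given index with probability $3/(4n)$. The final index is therefore uniform and independent of everything before the refresh, and the expected cost is $O(\nu)$. This is a classical construction of a stationary time [Aldous and Diaconis, 1987].

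A *window* of length $t$ is a refresh followed by a run of duration $t$. Let $\omega(i)$ be $n/t$ times the time this run spends at $i$. The natural estimate of $\nabla P(x')-\nabla P(x)$ is

$$\frac1n\sum_i\omega(i)\delta_i.\tag{5}$$

Its variance, of order $\tau/t$, is too large for our purpose. However, its error is a linear combination of the $\delta_i$ with *known* coefficients. A second window, with weights $\omega'$, can therefore estimate that error:

$$\frac1n\sum_i\big[\omega(i)+(1-\omega(i))\omega'(i)\big]\delta_i.\tag{6}$$

We will see that (6) has variance of order $\nu^2/t^2$. Re-estimating a residual is an old Monte Carlo idea [Halton, 1962]. Here it produces a correction $\omega\omega'$ supported on the intersection of the two paths.

For $0<\rho\le1$, let $\mathrm{Diff}(x,x',\rho)$ be either (5) with $t=2\tau/\rho$ or (6) with $t=2\nu/\sqrt\rho$, whichever has the smaller $t$. Both can be accumulated with two gradient evaluations per step.

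Long windows can only be afforded occasionally, so the method in Figure 1 keeps snapshots at many time scales. Nested snapshots were used for nonconvex problems by Zhou et al. [2018]. They are difficult to combine with acceleration, because the error of one estimate persists over many updates. We control these errors by pulling the whole state slightly back toward its starting value at the end of every recursive call. This step is related to the negative momentum of Allen-Zhu [2017] and to Lookahead [Zhang et al., 2019].

Let $M$ bound the expected cost of a full gradient. The parameters are

$$\eta=\frac1{\sqrt{2L\gamma}},\qquad J=\big\lfloor\log_2\min\{M/\nu,\sqrt\kappa\}\big\rfloor_+,\qquad j_0=\lfloor\log_2(\nu/\tau)\rfloor,$$

$$\ell=1+(J-j_0)_+,\qquad\theta_j=\frac{(9/10)^{(j_0-j)_+}}{21\ell}.$$

> **Procedure Markov-SVRG**
>
> **Iterate:** for $s=1,2,\ldots$
> 1. Set $(A,x,z)=(1/\gamma,\tilde w_{s-1},\tilde w_{s-1})$.
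> 2. Repeat $\lceil9\sqrt\kappa\,2^{-J}\rceil$ times: $(A,x,z)\leftarrow\mathrm{Descend}_J(A,x,z;\nabla P(x))$.
> 3. Set $\tilde w_s=x$.
>
> **Procedure** $\mathrm{Descend}_j(A,x,z;g)$
>
> **If** $j=0$:
> - $A'=A+\eta$ and $y=(Ax+\eta z)/A'$
> - $z'=z-\eta\,[g+\mathrm{Diff}(x,y,1/2)]$
> - $x'=(Ax+\eta z')/A'$
>
> **If** $j\ge1$:
> - $(A_1,x_1,z_1)=\mathrm{Descend}_{j-1}(A,x,z;g)$
> - $g_1=g+\mathrm{Diff}(x,x_1,4^{-j}\theta_{j-1}^2)$
> - $(A',x',z')=\mathrm{Descend}_{j-1}(A_1,x_1,z_1;g_1)$
>
> **Return** $(A^+,x^+,z^+)$, defined by
> $$(A^+,A^+x^+,z^+)=\theta_j(A,Ax,z)+(1-\theta_j)(A',A'x',z').$$

Figure 1: Nested variance reduction along a Markov chain

The method stores $O(J+1)$ vectors and $O(n)$ scalars. The entries of $K$ are used only in the refresh. If they are unknown, one can instead run the chain for time $\tau\ln(n/\delta)$. This changes the law of the algorithm by at most $\delta$ in total variation per window.

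## 3 Analysis

We charge one unit for each step of the chain, including discarded steps, and $M$ for each full gradient.

**Theorem 1.** *Suppose that each $\psi_i$ is convex and $L$-smooth, $P$ is $\gamma$-strongly convex, and $K$ is symmetric and irreducible. From any initial index, the method in Figure 1 satisfies*

$$\mathbb E\,P(\tilde w_s)-P(w_*)\le2^{-s}[P(\tilde w_0)-P(w_*)].$$

*The expected cost of each stage $s$ is*

$$O\Big(M+\nu\sqrt\kappa\,\ln^2\big(2+M\tau/\nu^2\big)\Big).\tag{7}$$

*If the full gradients are also computed by following the chain, each stage takes*

$$O\big(H\ln n+\nu\sqrt\kappa\,\ln^2n\big)\tag{8}$$

*steps in expectation. All implied constants are absolute.*

*Proof.* We bound the variance of Diff, prove an invariant for Descend, and then count the cost.

**Variance.** A window starts in stationarity, so $\mathbb E\,\omega(i)=1$. The covariance of its weights is

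$$C(i,i')=\frac2{t^2}\int_0^t(t-u)\,[np_u(i,i')-1]\,du=\sum_{k\ge2}c_k\phi_k(i)\phi_k(i'),\qquad0\le c_k\le\frac2{t\lambda_k}.$$

Hence (5) is unbiased, and its variance is

$$\frac1{n^2}\sum_{i,i'}C(i,i')\,\delta_i^\top\delta_{i'}\le\frac{2\tau}t\cdot\frac1n\sum_i\|\delta_i\|^2.$$

The weight in (6) equals $1-(1-\omega(i))(1-\omega'(i))$. The windows are independent, so these weights have mean one and covariance $C(i,i')^2$. Using $2\delta_i^\top\delta_{i'}\le\|\delta_i\|^2+\|\delta_{i'}\|^2$, we bound the variance of (6) by

$$\frac1n\sum_i\|\delta_i\|^2\,\frac1n\sum_{i'}C(i,i')^2=\frac1n\sum_i\|\delta_i\|^2\sum_{k\ge2}c_k^2\phi_k(i)^2\le\frac{4\nu^2}{t^2}\cdot\frac1n\sum_i\|\delta_i\|^2.$$

By (4), the error $\zeta$ of $\mathrm{Diff}(x,x',\rho)$ therefore satisfies, conditionally on the past,

$$\mathbb E\,\zeta=0,\qquad\mathbb E\|\zeta\|^2\le2L\rho\,D(x,x').\tag{9}$$

The expected cost of the call is $O(\nu+\min\{\tau/\rho,\nu/\sqrt\rho\})$. The weights are bounded, so all expectations below are finite.

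**The invariant.** Define

$$\Phi(A,x,z)=A[P(x)-P(w_*)]+\tfrac12\|z-w_*\|^2.$$

In a call of $\mathrm{Descend}_j$, let $\Phi,\Phi',\Phi^+$ be its values at the input, primed and returned states. The increment $A^+-A$ is the deterministic number

$$B_j=2^j\eta\prod_{r=0}^j(1-\theta_r).$$

Put

$$e=g-\nabla P(x),\qquad Y=\frac{A^+x^+-Ax}{A^+-A}-z=\frac{A'x'-Ax}{A'-A}-z.$$

We claim that for every input with $A\ge1/\gamma$, and every vector $g$,

$$\mathbb E\Big[\Phi^++B_je^\top(z+Y-w_*)+\frac{\theta_j}2\big(\|Y\|^2+\|z^+-z\|^2\big)+\theta_jA\,D(x,x^+)\Big]\le\Phi.\tag{10}$$

The return step gives

$$\begin{aligned}\theta_j\Phi+(1-\theta_j)\Phi'-\Phi^+&=\theta_jA\,D(x,x^+)+(1-\theta_j)A'D(x',x^+)+\frac{\theta_j(1-\theta_j)}2\|z'-z\|^2\\&\ge\theta_jA\,D(x,x^+)+\frac{\theta_j}2\|z^+-z\|^2.\end{aligned}$$

Since $B_j=(1-\theta_j)(A'-A)$, inequality (10) follows once we show

$$\mathbb E\Big[\Phi'+(A'-A)e^\top(z+Y-w_*)+\frac{\theta_j}{2(1-\theta_j)}\|Y\|^2\Big]\le\Phi.\tag{11}$$

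We proceed by induction on $j$.

**The case $j=0$.** Here $Y=z'-z$ and $x'-y=\eta Y/A'$. We have

$$\begin{aligned}A'P(x')&\le A'P(y)+\eta\nabla P(y)^\top Y+\tfrac14\|Y\|^2\\&=A[P(x)-D(x,y)]+\eta[P(y)+\nabla P(y)^\top(z'-y)]+\tfrac14\|Y\|^2\\&\le A[P(x)-D(x,y)]+\eta P(w_*)+\eta\nabla P(y)^\top(z'-w_*)+\tfrac14\|Y\|^2.\end{aligned}$$

The first line uses smoothness and $L\eta^2\le A'/2$. The second uses $A(x-y)=-\eta(z-y)$, and the third uses convexity.

Let $\zeta$ be the error of the call to Diff. The update of $z$ gives

$$\tfrac12\|z'-w_*\|^2=\tfrac12\|z-w_*\|^2-\eta(\nabla P(y)+e+\zeta)^\top(z'-w_*)-\tfrac12\|Y\|^2.$$

Add the two displays and use $-\eta\zeta^\top Y\le\frac18\|Y\|^2+2\eta^2\|\zeta\|^2$. The result is

$$\Phi'+\eta e^\top(z'-w_*)+\tfrac18\|Y\|^2\le\Phi-A\,D(x,y)-\eta\zeta^\top(z-w_*)+2\eta^2\|\zeta\|^2.$$

By (9), the term linear in $\zeta$ has mean zero, and $2\eta^2\mathbb E\|\zeta\|^2\le D(x,y)/\gamma\le A\,D(x,y)$. Since $\theta_0\le1/21$, this proves (11).

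**The case $j\ge1$.** Write $\theta=\theta_{j-1}$ and $B=B_{j-1}$. Let $Y_1,Y_2$ be the vectors $Y$ of the two recursive calls, and let $\zeta$ be the error of the intervening call to Diff. Then $g_1-\nabla P(x_1)=e+\zeta$, and

$$A'-A=2B,\qquad Y=\tfrac12\big(Y_1+Y_2+z_1-z\big).$$

Set $S=\|Y_1\|^2+\|Y_2\|^2+\|z_1-z\|^2$, so that $\|Y\|^2\le3S/4$. Apply (10) to each recursive call, conditionally on its input, and add. Dropping nonnegative terms leaves

$$\mathbb E\Big[\Phi'+2Be^\top(z+Y-w_*)+B\zeta^\top(z_1+Y_2-w_*)+\frac\theta2S+\theta A\,D(x,x_1)\Big]\le\Phi.$$

The point $z_1$ is determined before $\zeta$ is drawn, so $\mathbb E\,\zeta^\top(z_1-w_*)=0$. The vector $Y_2$ does depend on $\zeta$, and for it we use

$$B\zeta^\top Y_2\ge-\frac\theta{16}S-\frac{4B^2}\theta\|\zeta\|^2.$$

By (9) and $B\le2^{j-1}\eta$,

$$\frac{4B^2}\theta\,\mathbb E\|\zeta\|^2\le2L\eta^2\theta\,\mathbb E\,D(x,x_1)\le\theta A\,\mathbb E\,D(x,x_1).$$

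The divergence term thus absorbs the variance, as it does in Katyusha. What remains of the term in $S$ is

$$\frac{7\theta}{16}S\ge\frac{7\theta}{12}\|Y\|^2\ge\frac{\theta_j}{2(1-\theta_j)}\|Y\|^2,$$

where the last inequality uses $\theta_j\le10\theta/9$ and $\theta_j\le1/21$. This proves (11) and completes the induction.

**Contraction.** Every top-level call has $e=0$, so by (10) the expectation of $\Phi$ does not increase during a stage. By strong convexity, its initial value is at most $(2/\gamma)[P(\tilde w_{s-1})-P(w_*)]$.

Also, $\sum_{j=0}^J\theta_j\le(9+\ell)/(21\ell)<1/2$, so $B_J\ge2^{J-1}\eta$. The stage therefore ends with $A\ge1/\gamma+\frac92\eta\sqrt\kappa\ge4/\gamma$. The expected objective gap is at least halved.

**Cost.** One call of $\mathrm{Descend}_J$ invokes Diff $2^{J-j}$ times at level $j$. Level zero and all the refreshes together cost $O(2^J\nu)$. The remaining cost at level $j\ge1$ is

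$$O\Big(2^J\min\big\{2^j\tau/\theta_{j-1}^2,\ \nu/\theta_{j-1}\big\}\Big).$$

For $j\le j_0$, the first entry gives $O(2^J\nu\ell^2(50/81)^{j_0-j})$, which sums geometrically. For each of the $\ell-1$ levels above $j_0$, the second entry gives $O(2^J\nu\ell)$. The total is $O(2^J\nu\ell^2)$.

A stage makes at most $10\sqrt\kappa\,2^{-J}$ top-level calls, each with one full gradient. Since $2^J\ge\frac12\min\{M/\nu,\sqrt\kappa\}$, the stage costs $O(M+\nu\sqrt\kappa\,\ell^2)$. Finally, $\ell\le2+(\log_2(M\tau/\nu^2))_+$, which proves (7).

To obtain (8), note that

$$(I-K)G(i,\cdot)=n\mathbf 1_{\{i\}}-1.\tag{12}$$

It follows that the expected time to hit $i$ from $i'$ is $G(i,i)-G(i,i')$. This is at most $2H$, because $G$ is positive semidefinite and hence $|G|\le H$. Matthews' bound states that the expected time to visit all states is at most $1+\ln n$ times the largest expected hitting time [Matthews, 1988]. We may therefore take $M=1+2H(1+\ln n)$. By (3), $M\tau/\nu^2=O(\sqrt n\ln n)$, and (8) follows. ∎

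In the setting of Johnson and Zhang [2013], sampling is independent and $M=n$. Then (7) is $O(n+\sqrt{n\kappa})$ with no logarithmic loss. Theorem 1 thus contains the complexity bounds of both SVRG and Katyusha.

## 4 Intersection Time as a Barrier

We now show that both terms in (8) are necessary. The chain starts from the uniform distribution and runs for $T$ steps. At step $t$, an algorithm may request values and gradients of $\psi_{i_t}$ at up to $R$ adaptively chosen points, where $R$ is any fixed number. It may be randomized, it knows $K$, $L$ and $\gamma$, and its memory and computation are unrestricted.

**Theorem 2.** *Fix a symmetric irreducible $K$, and let $\kappa\ge2$ and $0<\epsilon\le1/25$. Suppose that an algorithm started at $\tilde w_0=0$ returns an $\epsilon$-accurate point within $T$ steps with probability at least $9/10$, on every instance of (1) in every dimension. Then, for an absolute constant $c>0$,*

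$$T\ge c\left(\frac H{\ln n}+\frac{\nu\sqrt\kappa}{\sqrt{\ln n}}\right)\ln\frac1\epsilon.$$

The proof splits Nesterov's tridiagonal quadratic between two groups of examples, as in Arjevani and Shamir [2015], Scaman et al. [2017] and Even [2023]. It hides coordinates with a variant of the insensitive differences of Woodworth and Srebro [2016]. The quantity $\nu$ enters through the choice of the groups. We take them from level sets of $G$, using the truncation argument familiar from Maz'ya's capacitary inequalities.

*Proof.* **A preliminary bound.** We first show that $T\ge H/2$. Choose $i$ with $G(i,i)=H$. Its hitting time $T_i$ has mean $H$ from a uniform start, and mean at most $2H$ from any start. Hence $H\le T+2H\Pr(T_i>T)$. If $T<H/2$, then $i$ remains unseen with probability at least $1/4$.

In dimension one, let $\psi_i(w)=\gamma w^2/2\pm nw$, and let every other loss be $\gamma w^2/2$. No point is $\epsilon$-accurate for both signs. For one of the signs the algorithm fails with probability at least $1/8$, a contradiction.

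**Sets that are rarely crossed.** For disjoint sets $U,V$, say that a *crossing* starts at time $t$ if $i_t$ lies in one set and the next visit to $U\cup V$ lies in the other. Let

$$\mathcal E(f,h)=\frac1nf^\top(I-K)h=\frac1{2n}\sum_{i,i'}K(i,i')\,(f(i)-f(i'))(h(i)-h(i')).$$

The Dirichlet principle for reversible chains [Aldous and Fill, 2002, Chapter 3] states that the stationary probability of starting a crossing from $U$ equals $\min\{\mathcal E(f,f):f|_U=1,\ f|_V=0\}$.

Fix $i$ and let $h=G(i,\cdot)$. Suppose that $h\ge a+u$ on one set and $h\le a$ on the other, where $u>0$. Let $f$ be $(h-a)/u$ clipped to $[0,1]$. By (12),

$$u\,\mathcal E(f,f)\le\mathcal E(f,h)=f(i)-\frac1n\sum_{i'}f(i')\le1.$$

The expected number of crossings starting in $T$ steps is therefore at most $2T/u$.

We use two such pairs. Each has $|U|=|V|=m$ for some $m$, and $u\le2H\le4T$.

(a) Choose $i$ with $G(i,i)=H$. Since $h$ has mean zero, some $i'$ has $h(i')\le0$. The sets $\{i\}$ and $\{i'\}$ give $m=1$ and $u=H$.

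(b) Choose $i$ attaining $\nu$ in (2). Let $u_1\ge\cdots\ge u_n$ be the distances of the values of $h$ from a median. Since $h$ has mean zero, $\frac1n\sum_ru_r^2\ge\nu^2$. Some $r$ therefore has $ru_r^2/n\ge\nu^2/(1+\ln n)$. At least $m=\lceil r/2\rceil$ of the $r$ farthest values lie on the same side of the median. Take $m$ of their indices as $U$, and take as $V$ any $m$ indices at the median or on its other side. With $u=u_r$,

$$u\sqrt{m/n}\ge\frac\nu{\sqrt{2(1+\ln n)}}.\tag{13}$$

**The functions.** Fix either pair. Put $N=2T+1$ and $\sigma^2=\kappa m/(5n)$. Let $e_0,\ldots,e_N$ be uniformly random orthonormal vectors in $\mathbb R^d$, and let $a_j=e_{j-1}-e_j$. For a small $\beta\in(0,1)$, define

$$q_j(w)=\tfrac12\big(|a_j^\top w|-2\beta\|w\|\big)_+^2,\qquad1\le j\le N.$$

Each $q_j$ has a Lipschitz gradient. Where $b(w)=|a_j^\top w|-2\beta\|w\|$ is positive, its Hessian is

$$\nabla b\,\nabla b^\top-\frac{2\beta b}{\|w\|}\Big(I-\frac{ww^\top}{\|w\|^2}\Big).$$

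Since $b\le\sqrt2\|w\|$, the Hessian of $q_j+2\beta\|w\|^2$ lies between $0$ and $a_ja_j^\top+14\beta I$ almost everywhere.

Let $\mathcal J_i$ consist of the odd $j$ if $i\in U$, consist of the even $j$ if $i\in V$, and be empty otherwise. Set

$$\psi_i(w)=\frac\gamma2\|w\|^2-e_0^\top w+\frac L5\sum_{j\in\mathcal J_i}\big(q_j(w)+2\beta\|w\|^2\big).$$

The vectors $a_j$ of one parity are orthogonal and have squared norm two. Hence $\psi_i$ is $\gamma$-strongly convex, with smoothness at most $\gamma+2L/5+14\beta NL/5$. This is at most $L$ for small $\beta$.

When $\beta=0$, the average is the quadratic

$$P_0(w)=\frac\gamma2\|w\|^2-e_0^\top w+\frac{\gamma\sigma^2}2\sum_{j=1}^N(a_j^\top w)^2.$$

Its minimizer is $\sum_j\xi_je_j$, where $\xi_j$ is a positive constant times $\cosh((N+\frac12-j)\alpha)$ and $\cosh\alpha=1+1/(2\sigma^2)$. In particular,

$$\alpha\le\min\{1/\sigma,\ \ln(2+\sigma^{-2})\},\qquad e^{-\alpha}\xi_{j-1}\le\xi_j\le\xi_{j-1}.\tag{14}$$

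It follows that

$$P_0(0)-\min P_0=\frac\gamma2\Big(\|\xi\|^2+\sigma^2\sum_j(\xi_{j-1}-\xi_j)^2\Big)\le\gamma\|\xi\|^2.$$

If $p\le T$ and $w$ is orthogonal to $e_{p+1},\ldots,e_N$, then

$$P_0(w)-\min P_0\ge\frac\gamma2\sum_{j>p}\xi_j^2\ge\frac\gamma2e^{-2(p+1)\alpha}\sum_{j<N-p}\xi_j^2\ge\frac\gamma4e^{-2(p+1)\alpha}\|\xi\|^2.$$

Points with $\|w\|>2/\gamma$ have $P(w)>P(0)$. On the ball $\|w\|\le2/\gamma$, $P$ converges to $P_0$ as $\beta\to0$, uniformly in $w$ and $d$. We can thus fix $\beta$, independently of $d$, so that for every $p\le T$,

$$|e_j^\top w|\le\beta\|w\|\ \text{ for all }j>p\quad\Longrightarrow\quad\frac{P(w)-P(w_*)}{P(0)-P(w_*)}\ge\frac15e^{-2(p+1)\alpha}.\tag{15}$$

**Information.** Run the algorithm against the following simulated oracle. It keeps a counter $p$, initially zero, and has revealed $e_0,\ldots,e_p$. On a query to $\psi_i$, if $p+1\in\mathcal J_i$, it increments $p$ and reveals the next vector. It then answers with all $q_j$ for $j>p$ omitted. Any two consecutive increments are separated by a crossing. Hence $p\le T$ always, and by Markov's inequality the final counter satisfies $p\le1+4T/u$ with probability at least $1/2$.

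Given the history, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $d-N$. For the next query or output $w$, it violates $|e_j^\top w|\le\beta\|w\|$ with probability at most $1/((d-N)\beta^2)$. There are at most $N(RT+1)$ such events. For large $d$, none occurs with probability at least $9/10$.

If none occurs, every omitted $q_j$ has zero value and gradient at the queried point, because both of its vectors were unrevealed when that point was chosen. The simulation then agrees with the true oracle, and (15) applies to the output.

With probability at least $2/5$, the relative error is therefore at least $\frac15\exp(-\alpha(4+8T/u))$. Since $u\le4T$, this is at least $\frac15\exp(-24\alpha T/u)$. The assumed success probability and $\epsilon\le1/25$ force

$$T\ge\frac u{48\alpha}\ln\frac1\epsilon.$$

For pair (a), (14) gives $\alpha\le\ln(2+5n/2)\le3\ln n$, so $u/\alpha\ge H/(3\ln n)$. For pair (b), (13) and (14) give $u/\alpha\ge u\sigma\ge\nu\sqrt{\kappa/(10(1+\ln n))}$. Averaging the two bounds proves the theorem. ∎

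To compare the two theorems, run Figure 1 for $\lceil\log_2(20/\epsilon)\rceil$ stages, and stop it if it exceeds twenty times the bound on its expected cost. By Markov's inequality it succeeds with probability at least $9/10$. For every symmetric irreducible chain, the optimal number of steps is thus

$$\tilde\Theta\big((H+\nu\sqrt\kappa)\ln(1/\epsilon)\big),$$

where the upper and lower bounds differ by a factor $O(\ln^{5/2}n)$.

## 5 Examples

For transitive chains, (2) reduces to $H=\sum_{k\ge2}\lambda_k^{-1}$ and $\nu^2=\sum_{k\ge2}\lambda_k^{-2}$.

**Sharded data.** Split the examples into $b\ge2$ equal shards. At each step, with probability $1/\tau$, draw uniformly from the whole data set. Otherwise draw uniformly from the current shard. The nonzero eigenvalues of $I-K$ are $1/\tau$, with multiplicity $b-1$, and $1$, with multiplicity $n-b$. Hence

$$H=(b-1)\tau+n-b,\qquad\nu^2=(b-1)\tau^2+n-b.$$

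The cost per halving is $\tilde\Theta(n+b\tau+\sqrt{n\kappa}+\tau\sqrt{b\kappa})$. The price of dependence is additive, and it is only logarithmic as long as $\tau\le\sqrt{n/b}$. For $b=2$, $\tau=\sqrt n$ and $\kappa=n$, our method takes $\tilde O(n)$ steps per halving. The bound for Katyusha with decorrelated samples is $\tilde O(n^{5/4})$.

**Grids.** Consider the simple random walk on a torus of fixed dimension $r$ with $n$ vertices. The eigenvalue at an integer frequency $k$ has order $\|k\|^2n^{-2/r}$. Summing over frequencies gives the following orders. The last two columns are the coefficients of $\sqrt\kappa$, up to logarithms.

| $r$ | $H$ | $\tau$ | Decorrelated Katyusha: $\sqrt{H\tau}$ | Optimal: $\nu$ |
|---|---|---|---|---|
| $2$ | $n\ln n$ | $n$ | $n\sqrt{\ln n}$ | $n$ |
| $3$ | $n$ | $n^{2/3}$ | $n^{5/6}$ | $n^{2/3}$ |
| $4$ | $n$ | $n^{1/2}$ | $n^{3/4}$ | $\sqrt{n\ln n}$ |
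| $\ge5$ | $n$ | $n^{2/r}$ | $n^{1/2+1/r}$ | $\sqrt n$ |

By Theorems 1 and 2, four is the smallest dimension in which the walk matches independent sampling, up to logarithms, for all condition numbers.

## 6 Conclusion

The linear convergence of SVRG extends, at an accelerated rate, to examples supplied by any irreducible symmetric Markov chain. The complexity is determined by $H$ and $\nu$ up to powers of $\ln n$. From this viewpoint, the factor $\sqrt n$ in the familiar rate $\sqrt{n\kappa}$ is the time that two independent sample paths need to meet a common example. The exact logarithmic factors and the case of nonreversible chains are not settled here.
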